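# An exact convergence criterion for the relaxed viscosity gradient-projection algorithm with large stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu [14, Theorem 3.2] proved norm convergence of the viscosity gradient-projection algorithm for an $L$-smooth convex function when the stepsizes $\gamma_n$ eventually lie in a compact subinterval of $(0,2/L)$ and $\gamma_{n+1}-\gamma_n\to0$. We extend this theorem to the algorithm with relaxation parameters $\alpha_n$, where the stepsizes may be unbounded and the iteration maps need not be quasi-nonexpansive. We assume that $\limsup\alpha_n\gamma_n<2/L$ and that $(\gamma_n)$ is within a constant factor of a sequence $(G_n)$ with $G_{n+1}/G_n=1+o(\alpha_n)$. Under these two assumptions, three explicit scalar conditions are necessary and sufficient for norm convergence to the viscosity solution on all problems in all Hilbert spaces. They are also equivalent to convergence on one problem in the plane. Neither assumption can be deleted.

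**AMS subject classifications:** Primary 90C25; secondary 47H09, 47J25, 65K05.

**Keywords and phrases:** Gradient-projection, viscosity approximation, relaxation, unbounded stepsizes, necessary and sufficient conditions.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $f:H\to\mathbb R$ be convex and $L$-smooth, that is, differentiable with an $L$-Lipschitz gradient, where $L>0$. We consider the problem

$$\min\{f(x):x\in C\}\tag{1}$$

and suppose throughout that its solution set $S$ is nonempty.

In infinite dimensions the gradient-projection algorithm for (1) may converge only weakly. Following Halpern [7] and Moudafi [10], one obtains norm convergence by mixing in a $\rho$-contraction $h:C\to C$, $0\le\rho<1$:

$$x_{n+1}=\theta_nh(x_n)+(1-\theta_n)P_C(x_n-\gamma_n\nabla f(x_n)).\tag{2}$$

The intended limit is the *viscosity solution* $x^*=P_Sh(x^*)$, the unique point satisfying

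$$x^*\in S,\qquad\langle h(x^*)-x^*,x-x^*\rangle\le0\quad(x\in S).\tag{3}$$

Refining [13, Theorem 5.2], Xu proved the following.

**Theorem 1.1** ([14, Theorem 3.2]). *Let $x_0\in C$ and $\theta_n\in[0,1]$. The sequence (2) converges in norm to $x^*$ provided that*

- *(a) $0<\liminf\gamma_n\le\limsup\gamma_n<2/L$;*
- *(b) $\gamma_{n+1}-\gamma_n\to0$;*
- *(c) $\theta_n\to0$;*
- *(d) $\sum\theta_n=\infty$.*

He asked whether (b) is needed. Under (a) the maps $P_C(I-\gamma_n\nabla f)$ are uniformly averaged, so (b) can be deleted by Maingé's technique [8] or by general results on strongly quasi-nonexpansive sequences [1]. We recover this fact but do not claim it as new.

The more serious restriction is (a). Related strong convergence theorems, such as those in [4, 9], also keep the stepsizes at most $2/L$. For the relaxed gradient-projection algorithm

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C(x_n-\gamma_n\nabla f(x_n)),\tag{4}$$

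operator-theoretic arguments reach $\gamma_n<4/L$; see [6]. Salzo went further by using the descent of $f$. In the present setting his result reads as follows.

**Theorem 1.2** ([11]). *If $\alpha_n\in(0,1]$ and $\gamma_n>0$ are bounded away from zero and $\sup\alpha_n\gamma_n<2/L$, then the sequence (4), started in $C$, converges weakly to a point of $S$.*

These stepsizes are still bounded, and the convergence is only weak. Moreover, a viscosity term destroys the descent property.

In this paper we study the common extension of (2) and (4),

$$x_{n+1}=\theta_nh(x_n)+(1-\theta_n-\alpha_n)x_n+\alpha_nP_C(x_n-\gamma_n\nabla f(x_n)),\qquad x_0\in C.\tag{5}$$

Here and below $\alpha_n,\theta_n\ge0$, $\alpha_n+\theta_n\le1$ and $\gamma_n>0$. Algorithm (2) is the case $\alpha_n=1-\theta_n$. We replace (a) and (b) by two weaker hypotheses.

- **(H1)** $\limsup\alpha_n\gamma_n<2/L$.
- **(H2)** There are $\Lambda\ge1$, $G_n>0$ and $\varepsilon_n\to0$ such that $G_n/\Lambda\le\gamma_n\le G_n$ and $|G_{n+1}-G_n|\le\varepsilon_n\alpha_nG_n$ for all $n$.

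Every sequence $(\gamma_n)$ that is bounded and bounded away from zero satisfies (H2) with $G_n$ constant. The hypotheses also admit stepsizes tending to $0$ or to $\infty$, and they require no regularity of $(\theta_n)$.

Starting from $\omega_0=t_0=0$, define

$$\beta_n=\alpha_n\min\{1,L\gamma_n\},\qquad\omega_{n+1}=(1-\beta_n)\omega_n+\theta_n,\qquad t_{n+1}=(1-\theta_n)t_n+\alpha_n\gamma_n\omega_n^2.\tag{6}$$

We prove that, under (H1) and (H2), algorithm (5) converges in norm to $x^*$ on every problem if and only if

$$\textbf{(C1)}\ \ \sum\theta_n=\infty,\qquad\quad\textbf{(C2)}\ \ \omega_n\to0,\qquad\quad\textbf{(C3)}\ \ t_n\to0.$$

In the setting of Theorem 1.1, (C1) and (C2) are Halpern's conditions (d) and (c), and they imply (C3). For unbounded stepsizes (C3) is an additional requirement. Informally, the viscosity term can hold $x_n$ at a distance of order $\omega_n$ from $S$. This can cause a drift of order $\alpha_n\gamma_n\omega_n^2$ along $S$, which the contraction must overcome.

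Two ingredients of the proof are familiar. One is a Lyapunov function combining squared distance and objective value, as in the continuous gradient-projection method [3]. The other is the use of a gradient at a nearby point as an inexact gradient [5]. The main new step is a descent estimate for an auxiliary feasible sequence over whole blocks of iterations, with an error that is quadratic in the total viscosity perturbation.

## 2. Preliminaries

We write $a_n\asymp b_n$ if $K^{-1}b_n\le a_n\le Kb_n$ for some $K\geq1$ and all large $n$. The first two facts are standard; see [2, Theorems 3.16 and 18.15].

**Proposition 2.1.** *For $x\in H$ and $y\in C$, one has $y=P_Cx$ exactly when $\langle x-y,p-y\rangle\le0$ for every $p\in C$.*

**Lemma 2.1.** *If $f$ is convex and $1$-smooth on $H$, then for all $x,y\in H$,*

$$\tfrac12\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12\|y-x\|^2.\tag{7}$$

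**Lemma 2.2** (cf. [12]). *Let $\lambda_n\in[0,1]$ with $\sum\lambda_n=\infty$. If real sequences satisfy $a_{n+1}\le(1-\lambda_n)a_n+\lambda_n\zeta_n$ for large $n$, then $\limsup a_n\le\limsup\zeta_n$.*

*Proof.* If the recursion holds and $\zeta_n\le\zeta$ for $n\ge N$, then $a_n-\zeta\le|a_N-\zeta|\prod_{k=N}^{n-1}(1-\lambda_k)$, and the product tends to $0$. □

The next lemma supplies the planar problem.

**Lemma 2.3.** *Let $\Pi=\{(a,b)\in\mathbb R^2:b\le-a^2/2\}$ and*

$$f_0(x)=\max_{p\in\Pi}\big\{\langle p,x\rangle-\tfrac12\|p\|^2\big\}.$$

*Then $f_0$ is convex and $1$-smooth. For $\xi,\eta\ge0$,*

$$\nabla f_0(\xi,\eta)=(\tau,-\tau^2/2),\quad\text{where }\tau\ge0\text{ solves }\ \xi=\tau(1+\eta+\tau^2/2).\tag{8}$$

*The set of minimizers of $f_0$ on $[0,\infty)^2$ is $\{0\}\times[0,\infty)$.*

*Proof.* The function $f_0$ is a supremum of affine functions and equals $\frac12\|x\|^2-\frac12\operatorname{dist}(x,\Pi)^2$. Hence it is convex and $\nabla f_0=P_\Pi$.

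With $\tau$ as in (8), the vector $(\xi,\eta)-(\tau,-\tau^2/2)=(\eta+\tau^2/2)(\tau,1)$ is an outward normal to $\Pi$ at $(\tau,-\tau^2/2)$. This proves (8). In the quadrant the gradient vanishes precisely when $\xi=0$, which gives the last assertion. □

By the *test problem* we mean the data

$$H=\mathbb R^2,\quad C=[0,\infty)^2,\quad f=Lf_0,\quad h(\xi,\eta)=(1,\eta/2),\quad x_0=(1,1).$$

Its viscosity solution is $(0,0)$.

## 3. Main results

Fix $L>0$. We call the parameters $(\alpha_n,\gamma_n,\theta_n)$ *universal* if the sequence (5) converges in norm to $x^*$ for all $H$, $C$, $f$, $h$ and $x_0$ as in Section 1.

**Theorem 3.1.** *Under (H1) and (H2), the following statements are equivalent.*

- *(i) The parameters are universal.*
- *(ii) For the test problem, the sequence (5) converges to $(0,0)$.*
- *(iii) Conditions (C1), (C2) and (C3) hold.*

*The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) hold even without (H1) and (H2).*

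*Proof.* Replacing $f,\gamma_n,G_n$ by $f/L,L\gamma_n,LG_n$ leaves $x_n,\beta_n,\omega_n$ unchanged and multiplies $t_n$ by $L$. We therefore take $L=1$. Clearly (i) implies (ii).

**(ii)$\Rightarrow$(iii).** Write $x_n=(\xi_n,\eta_n)$ and let $\tau_n$ be given by (8). The projected point in (5) is $\big((\xi_n-\gamma_n\tau_n)^+,\ \eta_n+\gamma_n\tau_n^2/2\big)$. Since $\tau_n\le\xi_n$,

$$\xi_{n+1}\ge(1-\beta_n)\xi_n+\theta_n(1-\xi_n),\qquad\eta_{n+1}=(1-\theta_n/2)\eta_n+\tfrac12\alpha_n\gamma_n\tau_n^2.\tag{9}$$

In particular $\eta_n\ge\prod_{k<n}(1-\theta_k/2)>0$, so $\eta_n\to0$ forces (C1).

Choose $N$ such that $\theta_{N-1}>0$ and $\xi_n,\eta_n\le1/2$ for $n\ge N$. Then $\xi_N\ge\theta_{N-1}>0$, so $\xi_N\ge c\,\omega_N$ for some $c\in(0,1/2]$. By (9) and induction, $\xi_n\ge c\,\omega_n$ for all $n\ge N$. This gives (C2).

For $n\ge N$, (8) gives $\tau_n\ge\xi_n/2$, and hence

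$$\eta_{n+1}\ge(1-\theta_n)\eta_n+(c^2/8)\alpha_n\gamma_n\omega_n^2.$$

Take $c'\in(0,c^2/8]$ with $\eta_N\ge c't_N$. By induction $\eta_n\ge c't_n$ for $n\ge N$, which gives (C3).

**(iii)$\Rightarrow$(i).** Put $z=x^*$, $\bar v=h(z)-z$, $\lambda=1-\rho$ and $K_0=2+\|\bar v\|$. Write

$$g_k=\nabla f(x_k),\quad y_k=P_C(x_k-\gamma_kg_k),\quad d_k=y_k-x_k,\quad v_k=h(x_k)-x_k.$$

Then $x_k\in C$ and $x_{k+1}=x_k+\alpha_kd_k+\theta_kv_k$. By Proposition 2.1,

$$\langle\gamma_kg_k+d_k,\ y_k-p\rangle\le0\qquad(p\in C).\tag{10}$$

The letter $K$ denotes positive constants that may change from line to line but do not depend on any index.

*Step 1. Blocks and a scalar error sequence.* By (6),

$$\theta_k=\omega_{k+1}-\omega_k+\beta_k\omega_k.\tag{11}$$

Thus (C1) and (C2) imply $\sum\beta_k=\infty$, and so $\sum\alpha_k=\infty$. Choose $0=n_0<n_1<\cdots$ such that the blocks $I_j=\{n_j,\dots,n_{j+1}-1\}$ satisfy

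$$1\le\sum_{k\in I_j}\alpha_k\le2.$$

Let $B_j=G_{n_j}$. By (H2), $G_k/B_j\to1$ as $j\to\infty$, uniformly for $n_j\le k\le n_{j+2}$. Hence $B_{j+1}/B_j\to1$ and, for large $j$,

$$\frac{B_j}{2\Lambda}\le\gamma_k\le2B_j\qquad(k\in I_j\cup I_{j+1}).\tag{12}$$

Define $\nu_0=0$ and $\nu_{k+1}=(1-\alpha_k)\nu_k+\theta_k$. Then $0\le\nu_k\le\omega_k\to0$. Set

$$\Theta_j=\sum_{k\in I_j}\theta_k,\qquad\Omega_j=\nu_{n_j}+\Theta_j,\qquad E_j=(1+B_j)\Omega_j^2.$$

Summing the recursion for $\nu_k$ gives $\Omega_j=\nu_{n_{j+1}}+\sum_{k\in I_j}\alpha_k\nu_k$. Since $\nu_{k+1}\ge(1-\alpha_k)\nu_k$, we also have

$$\sum_{k\in I_{j+1}}\alpha_k\nu_k\ge\nu_{n_{j+1}}\Big(1-\prod_{k\in I_{j+1}}(1-\alpha_k)\Big)\ge\tfrac12\nu_{n_{j+1}}.$$

Therefore $\Omega_j\le2\sum_{k\in I_j\cup I_{j+1}}\alpha_k\nu_k$. In particular $\Theta_j\le\Omega_j\to0$. By the Cauchy–Schwarz inequality and (12), for large $j$,

$$E_j\le K(T_j+T_{j+1}),\qquad\text{where }T_j=\sum_{k\in I_j}\alpha_k(1+\gamma_k)\nu_k^2.$$

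From (6) and the inequality $\nu_{k+1}^2\le(1-\alpha_k)\nu_k^2+2\theta_k\nu_{k+1}$ we obtain

$$\alpha_k(1+\gamma_k)\nu_k^2\le(t_{k+1}-\nu_{k+1}^2)-(t_k-\nu_k^2)+\theta_k(t_k+2\nu_{k+1}).$$

Sum this over $I_j$ and use (C3). It follows that $T_j\le\sigma'_{j+1}-\sigma'_j+\zeta'_j\Theta_j$, where $\sigma'_j,\zeta'_j\to0$. In particular $T_j\to0$. Writing $T_j+T_{j+1}=2T_j+(T_{j+1}-T_j)$, we find sequences $\sigma_j,\zeta_j\to0$ such that, for large $j$,

$$E_j\le\sigma_{j+1}-\sigma_j+\zeta_j\Theta_j.$$

Take $j_0$ with $\Theta_j\le1$ for $j\ge j_0$, and define nonnegative numbers by

$$p_{j_0}=0,\qquad p_{j+1}=(1-\lambda\Theta_j)p_j+E_j.\tag{13}$$

For large $j$,

$$p_{j+1}-\sigma_{j+1}\le(1-\lambda\Theta_j)(p_j-\sigma_j)+\Theta_j(\zeta_j-\lambda\sigma_j).$$

By (C1) and Lemma 2.2, $p_j\to0$.

*Step 2. Descent over one block.* Define

$$u_0=x_0,\qquad u_{k+1}=(1-\alpha_k)u_k+\alpha_ky_k,\qquad w_k=x_k-u_k.$$

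Then $u_k\in C$, $w_0=0$ and $w_{k+1}=(1-\alpha_k)w_k+\theta_kv_k$. Put

$$R_j=1+\max_{k\le n_{j+1}}\|x_k-z\|,\qquad\delta_j=K_0R_j\Omega_j,\qquad\Delta_j=(1+1/B_j)\delta_j^2.$$

Fix a large $j$, write $m=n_j$ and $n=n_{j+1}$, and omit the block index where convenient. Unmarked sums in Steps 2 and 3 run over $k\in I_j$. Note that $\delta^2\le\Delta$ and $\delta^2\le B\Delta$.

For $k\le n$ we have $\|v_k\|\le K_0R$, and hence $\|w_k\|\le K_0R\nu_k$. Thus

$$\|w_k\|\le\delta\ \ (m\le k\le n),\qquad\sum\theta_k\|v_k\|\le\delta,\qquad\sum\|w_{k+1}-w_k\|\le3\delta.\tag{14}$$

By (H1) there are $\varepsilon,c_0\in(0,1/2)$ such that $\frac{1+\varepsilon}{2(1-\varepsilon)}\alpha_k\gamma_k\le1-c_0$ for large $k$. Set

$$q_k=\langle g_k,u_k-y_k\rangle,\qquad Q_k=q_k+\frac{\|w_k\|^2}{4\varepsilon\gamma_k},\qquad D=D_j=\sum\alpha_kQ_k.$$

Taking $p=u_k$ in (10) gives $\gamma_kq_k\ge\langle d_k,d_k+w_k\rangle$. Young's inequality, (12) and (14) now yield

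$$Q_k\ge(1-\varepsilon)\frac{\|d_k\|^2}{\gamma_k}\ge0,\qquad0\le\sum\alpha_k(Q_k-q_k)\le K\Delta.\tag{15}$$

Since $\|x_{k+1}-x_k\|^2\le(1+\varepsilon)\alpha_k^2\|d_k\|^2+(1+1/\varepsilon)\theta_k^2\|v_k\|^2$, it follows that

$$\tfrac12\sum\|x_{k+1}-x_k\|^2\le(1-c_0)D+K\Delta.\tag{16}$$

Also $\sum\alpha_k\gamma_k\le4B$ and $\sum\alpha_k\|d_k\|^2/\gamma_k\le2D$. By the Cauchy–Schwarz inequality,

$$\ell:=\sum\|x_{k+1}-x_k\|\le\sqrt{8BD}+\delta\le K\sqrt{B(D+\Delta)}.\tag{17}$$

We next bound the oscillation of the gradient on the block. Lipschitz continuity and (17) would lose a factor $\sqrt B$, so we argue differently. As $\sum\alpha_k\ge1$, there is $r\in I_j$ with $Q_r\le D$. Let

$$W=\max_{m\le k\le n}\|g_k-g_r\|,\qquad F_k=f(x_k)-\langle g_r,w_k\rangle.$$

Since $x_{k+1}-x_k=\alpha_k(y_k-u_k)+w_{k+1}-w_k$, we have

$$F_{k+1}-F_k=\big[f(x_{k+1})-f(x_k)-\langle g_k,x_{k+1}-x_k\rangle\big]-\alpha_kq_k+\langle g_k-g_r,w_{k+1}-w_k\rangle.$$

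By (7), the bracket lies between $0$ and $\frac12\|x_{k+1}-x_k\|^2$. Hence (14)–(16) give, for $m\le k,l\le n$,

$$F_n-F_m\le-c_0D+3W\delta+K\Delta,\qquad|F_k-F_l|\le2D+3W\delta+K\Delta.\tag{18}$$

The left inequality in (7) can be written as

$$\tfrac12\|g_k-g_r\|^2\le F_k-F_r+\langle g_r,u_r-u_k\rangle.$$

Apply (10) at the index $r$ with $p=u_k$. Using (12), (15) and (17), we get

$$\begin{aligned}\langle g_r,u_r-u_k\rangle&\le q_r+\gamma_r^{-1}\langle d_r,u_k-y_r\rangle\le Q_r+\gamma_r^{-1}\|d_r\|\,\|u_k-x_r\|\\&\le D+\sqrt{2D/\gamma_r}\,(\ell+\delta)\le K(D+\Delta).\end{aligned}$$

Together with (18), this shows $W^2\le6W\delta+K(D+\Delta)$, and so

$$W^2\le K(D+\Delta).\tag{19}$$

Finally, (7) gives $|f(u_k)-F_k|\le W\delta+\delta^2/2$ for $m\le k\le n$. By (19) and Young's inequality, $5W\delta\le c_0D/2+K\Delta$. Thus (18) implies

$$f(u_n)\le f(u_m)-\tfrac{c_0}2D+K\Delta,\qquad|f(u_k)-f(u_n)|\le K(D+\Delta)\quad(m\le k\le n).\tag{20}$$

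*Step 3. A Lyapunov inequality.* Let $e_j=f(u_{n_j})-f(z)\ge0$. We sum over the block the identity

$$\tfrac12\|x_{k+1}-z\|^2-\tfrac12\|x_k-z\|^2=\alpha_k\langle d_k,x_k-z\rangle+\theta_k\langle v_k,x_k-z\rangle+\tfrac12\|x_{k+1}-x_k\|^2.$$

By (7), $\langle g_k,z-u_k\rangle\le f(z)-f(u_k)+\frac12\|w_k\|^2$. So (10) with $p=z$ gives

$$\langle d_k,x_k-z\rangle\le\gamma_k\langle g_k,z-y_k\rangle\le\gamma_k\big[Q_k+\tfrac12\delta^2-(f(u_k)-f(z))\big].$$

Using $f(u_k)\ge f(z)$, (12) and the second part of (20), we obtain

$$\sum\alpha_k\langle d_k,x_k-z\rangle\le-\frac{B}{2\Lambda}e_{j+1}+KB(D+\Delta).$$

Since $h$ is a $\rho$-contraction, $\langle v_k,x_k-z\rangle\le\Psi(x_k)$, where

$$\Psi(x)=-\lambda\|x-z\|^2+\langle\bar v,x-z\rangle.$$

This function is $K_0R$-Lipschitz on the ball of radius $R$ about $z$. Therefore $\sum\theta_k\Psi(x_k)\le\Theta\Psi(x_m)+\delta\ell$. The last terms of the identity sum to at most $\ell^2/2$. By (17), there is a constant $K_1$ such that

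$$\tfrac12\|x_n-z\|^2\le\tfrac12\|x_m-z\|^2+\Theta\Psi(x_m)-\frac{B}{2\Lambda}e_{j+1}+K_1B(D+\Delta).\tag{21}$$

Put $M=2(K_1+1)/c_0$ and add $MB$ times the first inequality of (20). The result is

$$\tfrac12\|x_n-z\|^2+\Big(M+\frac1{2\Lambda}\Big)Be_{j+1}+BD\le\tfrac12\|x_m-z\|^2+MBe_j+\Theta\Psi(x_m)+KB\Delta.$$

Define

$$\mu=M+\frac1{4\Lambda},\qquad V_j=\tfrac12\|x_{n_j}-z\|^2+\mu B_je_j.$$

For large $j$ we have $\mu B_{j+1}\le(M+\frac1{2\Lambda})B_j$ and $\mu\Theta_j\le\frac1{8\Lambda}$. Moreover $B_j\Delta_j=K_0^2R_j^2E_j$. Hence there is a constant $K_2$ such that, for all large $j$,

$$V_{j+1}+B_jD_j+\frac{B_je_j}{8\Lambda}\le(1-\lambda\Theta_j)V_j+\Theta_j\langle\bar v,x_{n_j}-z\rangle+K_2R_j^2E_j.\tag{22}$$

By (17), the iterates inside the block satisfy

$$\|x_k-z\|\le\sqrt{10(V_{j+1}+B_jD_j)}+K_0R_j\Omega_j\qquad(n_j\le k\le n_{j+1}).\tag{23}$$

*Step 4. Boundedness.* Choose $j_1\ge j_0$ so that, for $j\ge j_1$, the preceding estimates hold, $10K_2p_j\le1/16$ and $K_0\Omega_j\le1/4$. Fix $J\ge j_1$, and put $R=R_J$ and $U_j=V_j-K_2R^2p_j$. By (13) and (22), for $j_1\le j\le J$,

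$$U_{j+1}+B_jD_j\le(1-\lambda\Theta_j)U_j+\Theta_j\langle\bar v,x_{n_j}-z\rangle.\tag{24}$$

By induction, the left side is at most $V_{j_1}+\|\bar v\|R/\lambda$. Inserting this into (23) gives

$$R\le R_{j_1}+\sqrt{10\big(V_{j_1}+\|\bar v\|R/\lambda\big)}+R/2.$$

This bounds $R_J$ independently of $J$. Consequently $(x_k)$ and $(V_j)$ are bounded, and $w_k\to0$. From now on let $R=\sup_jR_j$ in the definition of $U_j$. Then (24) holds for all $j\ge j_1$.

*Step 5. Convergence of the objective values.* Taking $p=x_k$ in (10) gives $\langle g_k,d_k\rangle\le-\|d_k\|^2/\gamma_k$. By (7) and (H1), $f(x_k+\alpha_kd_k)\le f(x_k)$ for large $k$. Since $f$ is Lipschitz on bounded sets, for large $k$,

$$f(x_{k+1})\le f(x_k)+K\theta_k.\tag{25}$$

Summing (22) and using $E_j=p_{j+1}-p_j+\lambda\Theta_jp_j$, we also have

$$\sum_{j=i}^lB_je_j\le K\Big(1+\sum_{j=i}^l\Theta_j\Big)\qquad(j_1\le i\le l).\tag{26}$$

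By (12), $\sum_{k\in I_j}\beta_k\le4\min\{1,B_j\}$ for large $j$, so $\sum_j\min\{1,B_j\}=\infty$. Fix $A>1$. For each large $l$, choose $i=i(l)\le l$ with

$$A\le\sum_{j=i}^l\min\{1,B_j\}\le A+1.$$

Then $i(l)\to\infty$. By (11) and (C2),

$$\sum_{j=i}^l\Theta_j\le(4A+5)\sup_{k\ge n_i}\omega_k\to0\qquad(l\to\infty).$$

By (26), for large $l$ some $j\in[i,l]$ satisfies $e_j\le K/A$, with $K$ independent of $A$. Since $w_k\to0$, (25) gives

$$f(x_{n_l})-f(z)\le f(x_{n_j})-f(z)+o(1)\le K/A+o(1).$$

As $A$ is arbitrary, $f(x_{n_l})\to f(z)$.

*Step 6. Norm convergence.* By weak lower semicontinuity, every weak cluster point of the bounded sequence $(x_{n_j})\subset C$ lies in $S$. By (3), $\limsup_j\langle\bar v,x_{n_j}-z\rangle\le0$. Lemma 2.2 applied to (24) gives $\limsup U_j\le0$.

Since $V_j\ge0$ and $p_j\to0$, both $V_j$ and $U_j$ tend to $0$. Then (24) gives $B_jD_j\to0$, and (23) gives $\|x_k-z\|\to0$. □

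For most schedules the criterion can be read off from a single ratio.

**Corollary 3.1.** *Assume (H1), (H2), (C1), and $\alpha_n>0$ for large $n$. Put*

$$\kappa_n=\frac{\theta_n}{\alpha_n}\Big(\gamma_n+\frac1{\gamma_n}\Big).$$

*If $\kappa_n\to0$, the parameters are universal. If $\liminf\kappa_n>0$, they are not.*

*Proof.* Again take $L=1$. Let $P_n=1+G_n$, $\chi_n=P_n\omega_n$ and $\kappa_n'=\theta_nP_n/\beta_n$. Then $\alpha_n\gamma_n\asymp\beta_nP_n$ and $\kappa'_n\asymp\kappa_n$. By (H2), (6) and (11),

$$\chi_{n+1}=(1+o(\beta_n))\big[(1-\beta_n)\chi_n+\beta_n\kappa'_n\big],\qquad\alpha_n\gamma_n\omega_n^2\asymp\chi_n(\theta_n+\omega_n-\omega_{n+1}).\tag{27}$$

Suppose $\kappa_n\to0$. Then $\theta_n=o(\beta_n)$, so $\sum\beta_n=\infty$. For large $n$ we have $\chi_{n+1}\le(1-\beta_n/2)\chi_n+2\beta_n\kappa_n'$. Thus $\chi_n\to0$, which gives (C2). Given $\varepsilon>0$, the second relation in (27) yields, for large $n$,

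$$t_{n+1}+\varepsilon\omega_{n+1}\le(1-\theta_n)(t_n+\varepsilon\omega_n)+\theta_n\varepsilon(1+\omega_n).\tag{28}$$

By Lemma 2.2, $\limsup t_n\le\varepsilon$. Hence (C3) holds.

Now suppose that $\kappa'_n\ge\kappa>0$ for large $n$ and that the parameters are universal. Then (C2) and (C3) hold, and $\sum\beta_n=\infty$ by (11). By (27), the numbers $a_n=(\kappa-\chi_n)^+$ satisfy $a_{n+1}\le(1-\beta_n)a_n+o(\beta_n)$. Hence $\liminf\chi_n\ge\kappa$. For some $\varepsilon>0$ and all large $n$, (27) therefore gives

$$t_{n+1}+\varepsilon\omega_{n+1}\ge t_n+\varepsilon\omega_n+\theta_n(\varepsilon-t_n).$$

By (C1) and (C3), the left side tends to infinity, a contradiction. □

**Corollary 3.2.** *Assume (H1) and $0<\liminf\gamma_n\le\limsup\gamma_n<\infty$. Then the parameters are universal if and only if (C1) and (C2) hold. If also $\liminf\alpha_n>0$, these two conditions amount to $\sum\theta_n=\infty$ and $\theta_n\to0$.*

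*Proof.* Hypothesis (H2) holds with constant $G_n$. Condition (C2) then gives $\chi_n\to0$, so (C3) follows from (C1) and (28). For the last assertion, use $\theta_n\le\omega_{n+1}$ in one direction, and $\liminf\beta_n>0$ with Lemma 2.2 in the other. □

Taking $\alpha_n=1-\theta_n$ recovers Theorem 1.1 without condition (b).

**Corollary 3.3.** *Suppose that (H1) holds and that $\gamma_n\asymp n^a$, $\alpha_n\asymp n^{-b}$ and $\theta_n\asymp n^{-c}$, where $0\le b<1$. Then the parameters are universal if and only if*

$$|a|+b<c\le1.$$

*Proof.* Hypothesis (H2) holds with $G_n$ a constant multiple of $(n+1)^a$. Condition (C1) means $c\le1$, and $\kappa_n\asymp n^{|a|+b-c}$. Apply Theorem 3.1 and Corollary 3.1. □

**Remark 3.1.** Let $\theta_n=1/(n+4)$, $\alpha_n=\frac12(n+1)^{-a}$ and $\gamma_n=(n+1)^a/L$, with $0<a<1$. Conditions (C1) and (C2) hold for every such $a$, since $\theta_n=o(\beta_n)$. Yet the parameters are universal exactly when $a<1/2$. So (C3) does not follow from the other two conditions.

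**Remark 3.2.** Even for a constant stepsize, Theorem 3.1 covers maps that are not quasi-nonexpansive. In the test problem with $L=1$, take $x=(3,3/2)$, so that $\nabla f(x)=(1,-1/2)$. For $\gamma>12$, the point $y=P_C(x-\gamma\nabla f(x))$ satisfies $\langle y-x,x\rangle=3\gamma/4-9>0$. Hence $x+\alpha(y-x)$ is farther than $x$ from the solution $(0,0)$, for every $\alpha>0$.

**Remark 3.3.** Hypothesis (H1) cannot be weakened to $\alpha_n\gamma_n\le2/L$. The parameters $\alpha_n=1/2$, $\gamma_n=4/L$ and $\theta_n=1/(n+2)$ satisfy (H2) and (C1)–(C3). For $C=H=\mathbb R$, $f(x)=Lx^2/2$ and $h=0$, they give $x_{n+1}=-(1+\theta_n)x_n$, which diverges if $x_0\neq0$.

**Remark 3.4.** Hypothesis (H2) cannot be deleted either, so some control on the variation of unbounded stepsizes is needed. Take $L=1$ and run the test problem in cycles $i=1,2,\dots$.

Cycle $i$ begins with the two steps $(\theta,\alpha,\gamma)=(\frac1{i+1},\frac12,1)$ and $(0,1,1)$. After them the first coordinate has a value $\xi\in(0,1]$, because $\tau<\xi$ in (8) whenever $\xi>0$.

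The cycle continues with the steps $(0,2^{-k},2^k)$, $k=2,3,\dots$, until the second coordinate exceeds $1$. During these steps the first coordinate stays at least $\xi/2$. By (8) and (9), each of them raises the second coordinate by at least $\xi^2/72$. Thus every cycle is finite, and $x_n\not\to(0,0)$.

For the resulting parameters, $\alpha_n\gamma_n\le1$ and (C1) holds. The number $\omega_n$ equals $1/(i+1)$ after the first step of cycle $i$ and vanishes otherwise, so (C2) holds. Cycle $i$ replaces $t$ by $(1-\frac1{i+1})t+\frac1{(i+1)^2}$, so (C3) holds by Lemma 2.2.

Without (H2), conditions (C1)–(C3) therefore remain necessary but are no longer sufficient. We do not characterize universality in that case.
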